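# NEGATIVE WEIGHTS AND THE NUMERICAL BOOTSTRAP FOR ARBITRARY BOUNDED CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical bootstrap of Hong and Li evaluates a functional at a signed measure, whereas the $m$-out-of-$n$ bootstrap and subsampling use probability measures. We ask what the negative weights make possible, and answer the question for optimal values $\phi(P)=\sup_{f\in\mathcal F}Pf$, i.i.d. data and bounded symmetric multipliers $\xi$. Add to the usual critical value $\kappa-1$ times a low quantile of a bootstrapped second difference, and widen the interval by $K/n$. If $\kappa>2/E|\xi|$, and if $K$ and $\sqrt n$ times the step size are large enough, coverage falls short of the nominal level by no more than any prescribed tolerance. This holds uniformly over sample sizes, distributions and countable classes with a given bound, with no Donsker, entropy or dimension condition. If $1\le\kappa<2/E|\xi|$, coverage can be zero. With slowly varying tuning constants, the correction keeps its uniformity and is asymptotically negligible on every fixed bounded Donsker class. No rule that evaluates $\phi$ only at probability measures on the sample has a nontrivial guarantee of this kind. We apply the result to confidence sets for M-estimators with bounded criteria.

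*MSC subject classifications.* 62F40, 62G15.
*Key words and phrases.* Numerical bootstrap, signed weights, non-Donsker classes, uniform coverage.

## 1. Introduction

We show that the numerical bootstrap of [13] has a form of validity that is unavailable to the $m$-out-of-$n$ bootstrap and to subsampling. The comparison of these methods in [13] concerns approximation errors when the empirical process has a Gaussian limit. The methods also differ in a more basic way. When $\sqrt n\epsilon_n\to\infty$, the perturbed measure $P_n+\epsilon_n\hat{\mathcal G}_n^*$ gives negative weight to a fixed fraction of the observations. For the optimal value of a bounded criterion, these weights let the bootstrap detect overfitting and bound its own error. After one correction, the resulting intervals are valid however rich the class of criteria is. The threshold for the size of the correction is sharp, and the correction can be made asymptotically negligible on Donsker classes.

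Existing uniformity results for the rescaled bootstrap of [8] and its relatives assume weak convergence of the underlying process [9, 12]. Bootstrap approximations for growing classes restrict their entropy or cardinality [5, 7], or require a Gaussian counterpart whose supremum is variable enough [11]. Bounds built on resampled means and concentration inequalities need no such restrictions [1, 2, 10, 16, 18], but their deviation terms do not reproduce the bootstrap quantile in regular problems. Sample splitting and sequential validation give one-sided inference that is insensitive to dimension [14, 17, 20], by evaluating a fitted maximizer on other observations. Our intervals are two-sided, treat the observations symmetrically and use only values of the functional. We know of no earlier bootstrap interval that is valid over all bounded classes and agrees to first order with the uncorrected one on Donsker classes.

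Section 2 relates negative weights to bias, and Section 2.1 shows that they cannot be dispensed with. Section 3 defines the corrected interval and states the coverage theorem, together with the limit theorem on which it rests. Section 3.1 studies the length of the interval, and Section 3.2 shows that the constant in the correction cannot be lowered. Section 4 treats M-estimators. Proofs are collected after the references.

## 2. The negative mass of a bootstrap

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and empirical measure $P_n$. Call $\mathcal F$ a *$b$-bounded class* if it is a nonempty countable set of measurable functions with $\sup f-\inf f\le b$ for each $f\in\mathcal F$ and $\sup_f Pf<\infty$. For a signed measure $Q$ of total mass one, put

$$\phi(Q)=\sup_{f\in\mathcal F}Qf,\qquad \hat{\mathcal J}_n=\sqrt n\,\big(\phi(P_n)-\phi(P)\big).$$

Examples are the largest of any number of bounded means, the best accuracy attainable in a class of classifiers, and the Wasserstein-1 distance from a fixed law on a bounded separable metric space. Any convex function of a vector of $[0,1]$-valued means that is $b$-Lipschitz in the maximum norm also has this form.

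With wild bootstrap multipliers $\xi_i$, the numerical bootstrap uses

$$\hat{\mathcal G}_n^*=\frac1{\sqrt n}\sum_{i=1}^n(\xi_i-\bar\xi)\delta_{X_i},\qquad \hat{\mathcal J}_n^*=\frac{\phi(P_n+\epsilon_n\hat{\mathcal G}_n^*)-\phi(P_n)}{\epsilon_n}.$$

We write $c_n=\sqrt n\epsilon_n$ for the step size in units of the sampling error.

One example will recur. Let $U$ be the uniform law on $[0,1]$, let $B$ range over finite unions of intervals with rational endpoints, and set

$$\phi_{\rm TV}(Q)=\sup_B\{U(B)-Q(B)\}.$$

Then $\phi_{\rm TV}(U)=0$. For distinct points $x_i$, removing small intervals around the positive atoms shows that

$$\phi_{\rm TV}\Big(\sum_i w_i\delta_{x_i}\Big)=1+\sum_i w_i^-.\tag{2.1}$$

The plug-in estimator therefore has bias one, and no nonnegative reweighting changes its value. The next result, a form of the symmetrization argument behind bootstrap penalties [2, 10], says that this is the worst case.

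**THEOREM 2.1.** *Let $w_1,\dots,w_n$ be integrable exchangeable weights that are independent of the data and sum to one. Let $\nu=E\sum_iw_i^-$. For every $P$ and every $b$-bounded class,*

$$E\phi\Big(\sum_iw_i\delta_{X_i}\Big)-E\phi(P_n)\ \ge\ \nu\,\{E\phi(P_n)-\phi(P)\}.$$

*Equality holds for $\phi=\phi_{\rm TV}$ and $P=U$.*

For the numerical bootstrap, $\nu=E(1+c_n(\xi_1-\bar\xi))^-$. As $n,c_n\to\infty$, we have $\nu/c_n\to1/\kappa_0$, where

$$\kappa_0=\frac{2}{E|\xi_1|}.$$

So the mean of $\hat{\mathcal J}_n^*$ always recovers a share $1/\kappa_0-o(1)$ of the mean of $\hat{\mathcal J}_n$. For multipliers of unit variance, $\kappa_0\ge2$, with equality for Rademacher multipliers.

### 2.1. Comparison with the $m$-out-of-$n$ bootstrap and subsampling

Both of these methods have $\nu=0$. Rescaling, iteration, extrapolation and estimation of the convergence rate cannot compensate for this.

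**THEOREM 2.2.** *Let $\hat L(\phi)$ be any possibly randomized rule that depends on $\phi$ only through its values at probability measures supported on the sample. Let $P=U$, $\phi_0(Q)=\int x\,dQ$ and $\phi_1=\phi_0+\phi_{\rm TV}-1$. Both functionals come from 2-bounded classes. If $P(\hat L(\phi_1)\le\phi_1(P))\ge1-\alpha$, then*

$$P\big(\hat L(\phi_0)\le\phi_0(P)-1\big)\ge1-\alpha .$$

A rule of this type that is valid for all 2-bounded classes is thus uninformative even about a mean. The theorem does not apply to methods that look inside the class, such as sample splitting.

## 3. Coverage for arbitrary bounded classes

**ASSUMPTION 3.1.** The multipliers $\xi_i$ are i.i.d., symmetric and independent of the data, with $E\xi_i^2=1$ and $|\xi_i|\le\tau$. Their law does not depend on $n$. The level satisfies $0<\alpha<1/2$.

This assumption is in force from now on. Use each draw with both signs, and form the second difference

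$$\hat{\mathcal A}_n^*=\frac{\phi(P_n+\epsilon_n\hat{\mathcal G}_n^*)+\phi(P_n-\epsilon_n\hat{\mathcal G}_n^*)-2\phi(P_n)}{2\epsilon_n}.$$

Quantiles are lower quantiles. Conditionally on the data, let $\hat q$ be the $(1-\alpha)$-quantile of $\hat{\mathcal J}_n^*$, and let $\hat a$ be the $\beta$-quantile of $\hat{\mathcal A}_n^*$, where $0<\beta\le1/2$. Convexity gives $\hat{\mathcal A}_n^*\ge0$, so $\hat a\ge0$. By symmetry, $\hat{\mathcal J}_n^*\ge0$ with conditional probability at least $1/2$, so $\hat q\ge0$ as well. For $\kappa\ge1$ and $K\ge0$, define

$$\hat C=\hat q+(\kappa-1)\hat a+\frac K{\sqrt n}.\tag{3.1}$$

The interval is $\phi(P_n)\pm\hat C/\sqrt n$. When $\kappa=1$ and $K=0$, its lower endpoint is the lower confidence bound of [13].

**THEOREM 3.1 (Uniform coverage).** *Fix $\kappa>\kappa_0$, $\beta\in(0,1/2]$ and $\eta>0$. There is a finite $A$, depending only on $\eta,\alpha,\beta,\kappa$ and the law of $\xi_1$, with the following property. For every $n$, every $P$ and every $b$-bounded class, if $\sqrt n\epsilon_n\ge A$ and $K\ge Ab$, then*

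$$P(\hat{\mathcal J}_n>\hat C)\le\alpha+\eta\qquad\text{and}\qquad P(\hat{\mathcal J}_n<-\hat C)\le\alpha+\eta .$$

The theorem does not require that the supremum be attained, that variances be bounded below, or that $\phi(P_n)$ be consistent. A term of order $b/n$ in the half-width is unavoidable. A Bernoulli sample with success probability $1/n$ is constant with probability about $1/e$, and every reweighting is then degenerate.

**COROLLARY 3.1.** *Let $\kappa>\kappa_0$ and $c_n\to\infty$.*

(i) *If $b$ is fixed and $K_n\to\infty$, there is a sequence $\beta_n\to0$, not depending on $P$ or $\mathcal F$, for which both error probabilities are at most $\alpha+o(1)$ uniformly over all $P$ and all $b$-bounded classes.*

(ii) *If $\beta$, $p>1$ and $M$ are fixed and $K_n/n^{1/p}\to\infty$, the same bound holds uniformly over all $P$ and countable $\mathcal F$ with $\phi(P)$ finite and $P\sup_f|f-Pf|^p\le M$.*

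The idea behind Theorem 3.1 is that a supremum over any class is close, on its own scale, to $\max_j(Y_j+a_j)$. Here the $Y_j$ are finitely many Gaussian variables, and the $a_j$ are constants that measure overfitting within small neighborhoods. The bootstrap reproduces the $Y_j$ exactly and at least a share $1/\kappa_0$ of each constant. Reversing the multipliers changes the sign of the $Y_j$ and leaves the constants alone. The lower edge of the average of the two draws therefore bounds the constants in the bootstrap world.

The next theorem makes this precise. Write $\hat{\mathcal G}_n=\sqrt n(P_n-P)$ and $\mathbb M_nh=n^{-1/2}\sum_i\xi_i(h(X_i)-Ph)$, and let $\le_{st}$ denote stochastic order.

**THEOREM 3.2 (The bootstrap bounds its own error).** *Let $P$ and a 1-bounded class $\mathcal H$ vary arbitrarily with $n$. Put $s_n=E\sup_{\mathcal H}|\mathbb M_nh|$, and suppose that $\sqrt n\,s_n\to\infty$. Every subsequence has a further subsequence along which the following hold.*

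(i) *Conditionally on the data, in probability,*

$$s_n^{-1}\Big(\sup_{\mathcal H}\hat{\mathcal G}_n^*h,\ \sup_{\mathcal H}(-\hat{\mathcal G}_n^*h)\Big)\rightsquigarrow(W,W').$$

*The limit law is nonrandom, and $W$ and $W'$ have the same distribution.*

(ii) *Let $a=\operatorname{ess\,inf}(W+W')/2\ge0$. Then $s_n^{-1}\sup_{\mathcal H}\hat{\mathcal G}_nh\rightsquigarrow V$, where*

$$W-a\ \le_{st}\ V\ \le_{st}\ W+(\kappa_0-1)a .$$

(iii) *$W$ has no atom except possibly at the left end of its support. Moreover, $s_n^{-1}\sup_{\mathcal H}\operatorname{sd}(h)$ has a finite limit $\sigma$. If $\sigma>0$, then $N(0,\sigma^2)\le_{st}W$. If $\sigma=0$, then $W=1$ almost surely.*

With Rademacher multipliers, every limiting bootstrap quantile is thus within $a$ of the true one. When $\mathcal H=-\mathcal H$, as for a norm, $a$ is the left end of the limiting bootstrap distribution. If that distribution reaches down to zero, the bootstrap is consistent.

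### 3.1. Length of the interval

**THEOREM 3.3.** *Fix $\kappa\ge1$, and let $0<\beta_n\le1/2$.*

(i) *For any sequence of distributions, bounded classes and step sizes,*

$$\hat C/\sqrt n=O_P\Big(E\sup_{\mathcal F}|P_nf-Pf|\Big)+K_n/n .$$

*In the remaining parts, $P$ is fixed, $\mathcal F$ is a fixed countable, uniformly bounded $P$-Donsker class, and $K_n=o(\sqrt n)$.*

(ii) *If $\beta_n\to0$, then $\hat C=\hat q+o_P(1)$.*

(iii) *Let $\epsilon_n\to0$ and $c_n\to\infty$. Suppose that $f_0\in\mathcal F$ attains $\phi(P)$ and that $\operatorname{sd}(f_k-f_0)\to0$ whenever $Pf_k\to\phi(P)$. Then $\hat C\to z_{1-\alpha}\operatorname{sd}(f_0)$ in probability, whether or not $\beta_n\to0$.*

The supremum is Hadamard directionally differentiable [4]. In the setting of part (ii), $\hat{\mathcal J}_n$ and $\hat{\mathcal J}_n^*$ therefore have a common limit when $\epsilon_n\to0$ and $c_n\to\infty$ [8, 12]. If the distribution function of that limit is continuous and strictly increasing at its $(1-\alpha)$-quantile, the corrected lower bound is asymptotically exact. This includes problems with ties. In part (iii), the whole interval is asymptotically the Wald interval.

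### 3.2. Total variation: a counterexample

**THEOREM 3.4.** *Let $\phi=\phi_{\rm TV}$, $P=U$, $1\le\kappa<\kappa_0$ and $K_n=o(n)$. For any step sizes and any $0<\beta_n\le1/2$, we have $P(\hat{\mathcal J}_n>\hat C)=1$ for all large $n$.*

Hence $\kappa_0$ is the exact threshold for uniform validity. The uncorrected numerical bootstrap, with $\kappa=1$, lies below it.

## 4. Confidence sets for M-estimators

Let $\{\pi_\theta:\theta\in\Theta\}$ be measurable functions with values in $[0,1]$, having a countable subfamily that is sequentially dense under pointwise convergence. The set $\Theta$ is otherwise arbitrary, so it may incorporate constraints. Compute $\hat{\mathcal J}_n^*$ and $\hat a$ for $\phi(Q)=\sup_\theta Q\pi_\theta$. Let $\hat q(\theta)$ be the conditional $(1-\alpha)$-quantile of $\hat{\mathcal J}_n^*-\hat{\mathcal G}_n^*\pi_\theta$, and define

$$\hat\Theta=\Big\{\theta:\ \sqrt n\big(\phi(P_n)-P_n\pi_\theta\big)\le\hat q(\theta)+(\kappa-1)\hat a+K/\sqrt n\Big\}.$$

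Each draw requires two maximizations, which serve for all $\theta$.

**THEOREM 4.1.** *Let $\kappa$, $\beta$, $\eta$ and $A$ be as in Theorem 3.1.*

(i) *If $c_n\ge A$ and $K\ge2A$, then $P(\theta_0\in\hat\Theta)\ge1-\alpha-\eta$ for every $n$, every $P$ and every maximizer $\theta_0$ of $P\pi_\theta$.*

(ii) *Let $d$ be a metric on $\Theta$. Suppose that there are $\lambda,M>0$ and $\rho\in(0,1]$ such that, for all $\theta$, $n$ and $u>0$,*

$$P(\pi_{\theta_0}-\pi_\theta)\ge\lambda\, d(\theta,\theta_0)^2,\qquad E\sup_{d(\theta,\theta_0)\le u}|\hat{\mathcal G}_n(\pi_\theta-\pi_{\theta_0})|\le Mu^\rho .$$

*If $c_n\ge1$ and $\gamma=1/(2(2-\rho))$, then*

$$\sup_{\theta\in\hat\Theta}d(\theta,\theta_0)=O_P\big(c_n^{\rho\gamma}n^{-\gamma}+\sqrt{K/n}\big).$$

The conditions in (ii) are the usual ones for the rate $n^{-\gamma}$. Smooth criteria have $\rho=1$, and the maximum score and modal estimators have $\rho=1/2$. Part (i) permits constant $c_n$ and $K$, and the radius is then $O_P(n^{-\gamma})$ without knowledge of $\gamma$. Theorems 4.1 and 4.2 of [13] give pointwise consistency under smoothness and identification conditions. The set $\hat\Theta$ may be conservative, but its coverage needs none of those conditions.

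The results have three limitations. The constant $A$, and hence the sequence $\beta_n$, comes from a compactness argument and is not explicit, and we report no simulations. Multinomial and unbounded multipliers are not covered by Assumption 3.1. The boundary case $\kappa=\kappa_0$ is left open.

# SUPPLEMENT

## S.1. Symbols and tools

We abbreviate $\mathbb G=\hat{\mathcal G}_n$, $\mathbb G^*=\hat{\mathcal G}_n^*$, $\mathbb M=\mathbb M_n$, $J=\hat{\mathcal J}_n$ and $c=c_n$. Note that $\mathbb G^*=\mathbb M-\bar\xi\,\mathbb G$. The roots computed from $\pm\mathbb G^*$ are $J_\pm^*$, so that $\hat{\mathcal A}_n^*=(J_+^*+J_-^*)/2$. The symbol $\|\cdot\|$ denotes the supremum of the absolute value over the class at hand, and $E^*$ denotes expectation given the data.

**(T1) Symmetrization.** For any countable class of bounded oscillation,

$$E\sup\mathbb Gh\le\kappa_0E\sup\mathbb Mh,\qquad E\|\mathbb G\|\le\kappa_0E\|\mathbb M\|,\qquad E\|\mathbb G^*\|\le3\tau E\|\mathbb G\|.$$

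For the first bound, apply Jensen's inequality to the $X_i$ with $\xi_i\le0$, which replaces $\xi_i$ by $\xi_i^+$. Then apply it to the multipliers, which replaces $\xi_i^+$ by $E\xi_1^+=1/\kappa_0$. The second bound is the first applied to $\mathcal H\cup-\mathcal H$. The third follows from $|\bar\xi|\le\tau$ and from $E\|\mathbb M\|\le2\tau E\|\mathbb G\|$, which is the contraction principle combined with [22, Lemma 2.3.6].

**(T2) Variances.** If $|h-Ph|\le1$ and $\sigma_h=\operatorname{sd}(h)\ge n^{-1/2}$, then $E(\mathbb Gh)^4\le3\sigma_h^4+\sigma_h^2/n\le4\sigma_h^4$. Hölder's inequality gives $\sigma_h\le2E|\mathbb Gh|$.

**(T3) Concentration** [15, Theorems 1.1 and 1.2]. Let $Z=\sup_g\sum_ig(T_i)$, where the $T_i$ are independent and $g$ ranges over a countable class with $Eg(T_i)=0$, $|g|\le m$ and $\sum_iEg(T_i)^2\le v$. Then, for $x>0$,

$$P(|Z-EZ|\ge x)\le2\exp\Big(-\frac{x^2}{2v+4mEZ+3mx}\Big).$$

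**(T4) Gaussian geometry.** Let $(Y_i)_{i\in T}$ be a finite centered Gaussian family, with distance $d(i,j)=\operatorname{sd}(Y_i-Y_j)$ and closed balls $\mathsf B(i,u)$. There is a universal constant $L$ for which the following hold. If the points are $u$-separated, then $u\sqrt{\log|T|}\le L\,E\max Y_i$ (Sudakov's inequality). In all cases there is a probability measure $\mu$ on $T$ such that [21]

$$\max_i\int_0^\infty\sqrt{\log\{1/\mu(\mathsf B(i,u))\}}\,du\le L\,E\max_iY_i .$$

## S.2. Proofs for the theorems

**Proof for Theorem 2.1.** Condition on the weights and on the $X_i$ with $w_i>0$. Jensen's inequality gives

$$E\phi\Big(\sum w_i\delta_{X_i}\Big)\ge E\phi\Big(\sum w_i^+\delta_{X_i}-\sum w_i^-\,P\Big).$$

Now condition on the data instead. Exchangeability gives $Ew_i^+=(1+\nu)/n$, so the right side is at least

$$E\phi\big((1+\nu)P_n-\nu P\big)\ge(1+\nu)E\phi(P_n)-\nu\phi(P).$$

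Subtracting $E\phi(P_n)$ proves the inequality. The case of equality follows from (2.1). ∎

**Proof for Theorem 2.2.** By (2.1), $\phi_0$ and $\phi_1$ agree on all finitely supported probability measures. Hence $\hat L(\phi_0)$ and $\hat L(\phi_1)$ have the same law. Finally, $\phi_1(U)=\phi_0(U)-1$. ∎

**Proof for Theorem 3.2.** Replace each $h$ by $(h-Ph)/s_n$. Then

$$E\|\mathbb M\|=1,\qquad E\|\mathbb G\|\le\kappa_0,\qquad \sup|h|\le1/s_n=o(\sqrt n).$$

By (T2), $\sup_{\mathcal H}\operatorname{sd}(h)\le2\kappa_0$ for large $n$. Put $S=\sup\mathbb Gh$ and $S_\pm=\sup(\pm\mathbb Mh)$. Since $\|\mathbb G^*-\mathbb M\|=|\bar\xi|\,\|\mathbb G\|=o_P(1)$, it is enough to prove (i) for $(S_+,S_-)$.

By tightness, pass to a subsequence along which $S\rightsquigarrow V$, $(S_+,S_-)\rightsquigarrow(W,W')$ unconditionally, and $\sup\operatorname{sd}(h)\to\sigma$. The multipliers are symmetric, so $W$ and $W'$ have the same law. Also $S_++S_-\ge0$, so $a\ge0$.

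*Step 1: finite subfamilies.* Take a fixed number of functions $h_i\in\mathcal H$, depending on $n$, whose covariance matrix converges. Let $Y$ be centered Gaussian with the limiting covariance. The summands of $\mathbb Gh_i$ and $\mathbb Mh_i$ are uniformly $o(1)$, and

$$\operatorname{Var}(P_nh_ih_j)\le4\kappa_0^2/(ns_n^2)\to0.$$

Lindeberg's theorem gives $(\mathbb Gh_i)\rightsquigarrow Y$, and $(\mathbb Mh_i)\rightsquigarrow Y$ conditionally in probability. By Fatou's lemma, $E\max|Y_i|\le1$.

It follows that, for each $u>0$, the $u$-packing numbers of $\mathcal H$ in $L_2(P)$ are eventually at most $\exp(L^2/u^2)$. Otherwise some larger fixed number of $u$-separated functions would exist for infinitely many $n$. Their Gaussian limit along a further subsequence would violate Sudakov's inequality.

*Step 2: a cover with variable radii.* The use of a majorizing measure to replace a supremum by a finite maximum with shifts follows an idea of [6] for Gaussian processes. Fix $\delta>0$ and put $u_0=\delta e^{-2L/\delta}$. Choose a maximal $u_0$-separated set $\{h_i:i\in T\}$ in $\mathcal H$. By Step 1, along a further subsequence $T$ is a fixed finite set and the covariances converge. Apply (T4) to the limit $Y$.

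For every $i\in T$ there is a radius $u_i\in[u_0,\delta]$ with

$$\mu(\mathsf B(i,u_i))\ge e^{-\delta^2/u_i^2}.$$

If there were none, the integral in (T4) would be at least $\int_{u_0}^\delta(\delta/u)\,du=2L$.

Go through these balls in order of decreasing radius, keeping each one that is disjoint from those already kept. Let $I\subset T$ be the set of centers kept. Then

$$\sum_{j\in I}e^{-\delta^2/u_j^2}\le1,\tag{S.1}$$

and each $i\in T$ lies within $2u_j$ of some $j\in I$. For large $n$, the sets

$$\mathcal H_j=\{h\in\mathcal H:\operatorname{sd}(h-h_j)\le4u_j\},\qquad j\in I,$$

therefore cover $\mathcal H$.

*Step 3: the local suprema are nearly constant.* Define

$$Z_j=\sup_{\mathcal H_j}\mathbb G(h-h_j),\qquad Z_j^\pm=\sup_{\mathcal H_j}\{\pm\mathbb M(h-h_j)\},\qquad a_j=EZ_j^+=EZ_j^- .$$

We have $0\le a_j\le1$, and (T1) gives $0\le EZ_j\le\kappa_0a_j$. Pass to a further subsequence along which each $a_j$ converges.

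Let $Z$ be any of $Z_j,Z_j^+,Z_j^-$. Apply (T3) with $v=16u_j^2$ and $m=2\tau/(\sqrt n\,s_n)\to0$. By dominated convergence,

$$\limsup_nE(|Z-EZ|-6\delta)^+\le\int_{6\delta}^\infty2e^{-x^2/(32u_j^2)}dx\le4\sqrt{2\pi}\,\delta\,e^{-\delta^2/u_j^2}.$$

Let $\Delta$ be the largest of the $3|I|$ deviations $|Z-EZ|$. Summing and using (S.1) gives

$$\limsup_nE\Delta\le6\delta+12\sqrt{2\pi}\,\delta\le37\delta .\tag{S.2}$$

Since $S=\max_j(\mathbb Gh_j+Z_j)$ and $S_\pm=\max_j(\pm\mathbb Mh_j+Z_j^\pm)$, we obtain, with $\bar a=\max_ja_j$,

$$\big|S_\pm-\max_j(\pm\mathbb Mh_j+a_j)\big|\le\Delta,\tag{S.3}$$

$$-\bar a-\Delta\ \le\ S-\max_j(\mathbb Gh_j+a_j)\ \le\ (\kappa_0-1)\bar a+\Delta .\tag{S.4}$$

*Step 4: passage to the limit.* By a diagonal argument, one subsequence serves for all $\delta=1/k$. Using the limiting values of the $a_j$, define

$$W_\delta=\max_j(Y_j+a_j),\qquad W_\delta'=\max_j(-Y_j+a_j),\qquad \bar a_\delta=\max_ja_j .$$

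Let $\psi$ be bounded and 1-Lipschitz on $\mathbb R^2$ for the maximum norm. Step 1, (S.2) and (S.3) give

$$\limsup_nE\big|E^*\psi(S_+,S_-)-E\psi(W_\delta,W_\delta')\big|\le37\delta .$$

In particular, $|E\psi(W,W')-E\psi(W_\delta,W_\delta')|\le37\delta$. Letting $\delta\to0$ proves (i) and shows that $(W_\delta,W_\delta')\rightsquigarrow(W,W')$.

We have $(W_\delta+W_\delta')/2\ge\bar a_\delta$ almost surely. This weak convergence therefore implies $\limsup_{\delta\to0}\bar a_\delta\le a$. For bounded, nondecreasing, 1-Lipschitz $\psi$ on $\mathbb R$, Step 1, (S.2) and (S.4) give

$$E\psi(W_\delta-\bar a_\delta)-37\delta\ \le\ E\psi(V)\ \le\ E\psi\big(W_\delta+(\kappa_0-1)\bar a_\delta\big)+37\delta .$$

Letting $\delta\to0$ proves (ii).

Gaussian measures are log-concave [19], so $x\mapsto P(Y_j\le x-a_j\text{ for all }j)$ is log-concave. The distribution function of $W$ inherits this property in the limit. It is therefore continuous to the right of the left end of its support.

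If $\sigma>0$, choose $h\in\mathcal H$ with $\operatorname{sd}(h)\to\sigma$. Then $S_+\ge\mathbb Mh\rightsquigarrow N(0,\sigma^2)$. If $\sigma=0$, (T3) gives $E|S_\pm-ES_+|\to0$. Since $E\max(S_+,S_-)=E\|\mathbb M\|=1$, it follows that $W=1$. This proves (iii). ∎

**Proof for Theorem 3.1.** By scaling, take $b=1$. Suppose that no $A$ exists. Then there is a sequence of problems with $c\to\infty$ and $K\to\infty$ along which one of the two error probabilities exceeds $\alpha+\eta$. Since $|J|\le\sqrt n$ and $\hat C\ge K/\sqrt n$, this forces $n>K$, so $n\to\infty$. We find a subsequence along which both error probabilities have limit superior at most $\alpha$.

*Step 1: localization.* We use a star-shaped localization, as in [3]. Put $r(f)=\sqrt n(\phi(P)-Pf)$, so that $J=\sup_{\mathcal F}\{\mathbb Gf-r(f)\}$. Choose $f_0\in\mathcal F$ with $r(f_0)\le n^{-1/2}$. For $R>0$, let

$$\mathcal H_R=\{f_0+t_f(f-f_0):f\in\mathcal F\},\qquad t_f=\min\{1,R/r(f)\},\qquad s(R)=E\sup_{\mathcal H_R}|\mathbb Mh| .$$

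The class $\mathcal H_R$ is 1-bounded and contains $f_0$. Its members satisfy $r(h)\le R+n^{-1/2}$. The function $s$ is bounded. It is also nondecreasing, because for $R\le R'$ each member of $\mathcal H_R$ lies on a segment from $f_0$ to a member of $\mathcal H_{R'}$. A nondecreasing map of a compact interval into itself has a fixed point, so we can choose $R$ with

$$R=\sqrt c\,\max\big\{s(R),\sqrt{K/n}\big\}.$$

Write $\mathcal H=\mathcal H_R$, $s=s(R)$ and $S=\sup_{\mathcal H}\mathbb Gh$, and take norms over $\mathcal H$. By (T1) and Markov's inequality, the event $\Omega=\{2\|\mathbb G\|\le R\}$ has probability at least $1-2\kappa_0/\sqrt c\to1$.

If $r(f)\le R$, then $f\in\mathcal H$ and $\mathbb Gf-r(f)\le S$. If $r(f)>R$ and $h=f_0+t_f(f-f_0)$, then on $\Omega$,

$$\mathbb Gf-r(f)=\mathbb Gf_0+t_f^{-1}\{\mathbb G(h-f_0)-R\}\le\mathbb Gf_0\le S .$$

Hence, on $\Omega$,

$$\mathbb Gf_0-n^{-1/2}\le J\le S.\tag{S.5}$$

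If $s\le\sqrt{K/n}$ along a subsequence, then $J=O_P(\sqrt{K/n})=o_P(K/\sqrt n)$, and both error probabilities tend to zero. We may therefore assume that $s>\sqrt{K/n}$. Then $R=\sqrt c\,s$ and $\sqrt n\,s\to\infty$. Pass to a subsequence given by Theorem 3.2, along which also $\operatorname{sd}(f_0)/s\to\sigma_0\le\sigma$.

*Step 2: a lower bound for the critical value.* Every $h\in\mathcal H$ is a convex combination of members of $\mathcal F$, so $\phi(Q)\ge Qh$ for signed $Q$. Consequently,

$$J_\pm^*\ge\pm\mathbb G^*h-\frac{J+r(h)-\mathbb Gh}{c}.$$

On $\Omega$, the last fraction is at most $(2R+n^{-1/2})/c=o(s)$, uniformly in $h$. Let $q$ be the $(1-\alpha)$-quantile of $W$. Since $\beta>0$ is fixed, Theorem 3.2(i) yields $\hat q/s\ge q-o_P(1)$ and $\hat a/s\ge a-o_P(1)$. Thus

$$\hat C/s\ge q+(\kappa-1)a-o_P(1).\tag{S.6}$$

By Theorem 3.2(iii), $q\ge\sigma z_{1-\alpha}$ if $\sigma>0$, and $q=1$ if $\sigma=0$. In either case $q>0$.

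*Step 3: the two errors.* Combine (S.5), (S.6) and Theorem 3.2(ii) to get

$$\limsup P(J>\hat C)\le P\big(V\ge q+(\kappa-1)a\big)\le P\big(W\ge q+(\kappa-\kappa_0)a\big).$$

If $a>0$, the right side is at most $P(W>q)\le\alpha$. If $a=0$, then $q$ is not the left end of the support of $W$, since otherwise $W,W'\ge q$ and $a\ge q>0$. So $W$ has no atom at $q$, and again $P(W\ge q)\le\alpha$.

For the other error, Lindeberg's theorem gives $\mathbb Gf_0/s\rightsquigarrow N(0,\sigma_0^2)$. By (S.5) and (S.6),

$$\limsup P(J<-\hat C)\le P\big(N(0,\sigma_0^2)\le-q\big)\le\alpha,$$

because $q>0$ and $q\ge\sigma_0z_{1-\alpha}$. This is the required contradiction. ∎

**Proof for Corollary 3.1.** (i) Let $A_k$ be the constant of Theorem 3.1 for $\eta=\beta=1/k$. Let $k(n)$ be the largest $k\in\{2,\dots,n\}$ with $A_k\le\min(c_n,K_n/b)$, or $2$ if there is none. Then $k(n)\to\infty$, and $\beta_n=1/k(n)$ has the stated property.

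(ii) Let $F=\sup_f|f-Pf|$, and choose $b_n$ with $n^{1/p}\ll b_n\ll K_n$. Redefine each $f$ to equal $Pf$ on $\{F>b_n\}$. The new class is $2b_n$-bounded. With probability at least $1-nM/b_n^p\to1$, the functional is unchanged at every signed measure on the sample. Its value at $P$ changes by at most $Mb_n^{1-p}=o(K_n/n)$. Apply Theorem 3.1 to the new class with $K_n/2$ in place of $K$. ∎

**Proof for Theorem 3.3.** Norms are over $\mathcal F$. Subadditivity of the supremum gives $J_\pm^*\le\|\mathbb G^*\|$.

(i) Markov's inequality gives $\hat q\le E^*\|\mathbb G^*\|/\alpha$ and $\hat a\le2E^*\|\mathbb G^*\|$. The claim follows from (T1).

(ii) By the conditional multiplier central limit theorem [22, Theorem 2.9.6], $\mathbb G^*$ converges conditionally in probability to the tight centered Gaussian limit $\mathcal G_0$ of $\mathbb G$. Such a process satisfies $P(\|\mathcal G_0\|<y)>0$ for every $y>0$. Since $\beta_n\to0$, it follows that $P(\hat a\le y)\to1$.

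(iii) For any maximizer $f_0$, define

$$D_\pm=\sup_{f}\big\{(\pm\mathbb G^*+\mathbb G/c)(f-f_0)-P(f_0-f)/\epsilon_n\big\}\ge0.$$

Then

$$\pm\mathbb G^*f_0-2\|\mathbb G\|/c\ \le\ J_\pm^*\ \le\ \pm\mathbb G^*f_0+D_\pm .\tag{S.7}$$

The upper bound uses $\phi(P_n)\ge P_nf_0$. The lower bound evaluates the perturbed measure at $f_0$ and uses $J\le\|\mathbb G\|$.

Fix $\delta>0$. Since $\|\mathbb G^*\|+\|\mathbb G\|=O_P(1)$ and $\epsilon_n\to0$, with probability tending to one only those $f$ with $P(f_0-f)\le\delta$ contribute to $D_\pm$. For them, $\operatorname{sd}(f-f_0)$ is uniformly small when $\delta$ is small. Asymptotic equicontinuity then gives $D_\pm=o_P(1)$. Hence $J_\pm^*=\pm\mathbb G^*f_0+o_P(1)$, so that $\hat a\to0$ and $\hat q\to z_{1-\alpha}\operatorname{sd}(f_0)$ in probability. ∎

**Proof for Theorem 3.4.** By (2.1), almost surely $J=\sqrt n$ and

$$\frac{J_\pm^*}{\sqrt n}=\frac1{nc}\sum_i\big(1\pm c(\xi_i-\bar\xi)\big)^-\le\frac1{2n}\sum_i|\xi_i-\bar\xi| .$$

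The right side does not involve the data and tends to $1/\kappa_0$ in probability. Thus $\hat C/\sqrt n\le\kappa/\kappa_0+o(1)$ with a nonrandom $o(1)$, and this is less than one for large $n$. ∎

**Proof for Theorem 4.1.** (i) Apply Theorem 3.1 to the functions $g_\theta=\pi_\theta-\pi_{\theta_0}$, with $\theta$ in the countable dense subfamily. They form a 2-bounded class. Its functional is $\phi(Q)-Q\pi_{\theta_0}$, which vanishes at $P$. Its bootstrap root is $J_+^*-\mathbb G^*\pi_{\theta_0}$, and its second difference is $\hat{\mathcal A}_n^*$.

(ii) Write $d_\theta=d(\theta,\theta_0)$. We use the following peeling bound. Let $H$ be a process with $E\sup_{d_\theta\le u}|H(\theta)|\le M'u^\rho$ for all $u>0$. For $t,x>0$, apply Markov's inequality on the shells $2^{k-1}u<d_\theta\le2^ku$, with $u=xt^{2\gamma}$, and sum over $k\ge1$. This gives

$$P\big(|H(\theta)|>\lambda d_\theta^2/(2t)\text{ for some }\theta\text{ with }d_\theta>xt^{2\gamma}\big)\le C'x^{\rho-2},\tag{S.8}$$

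where $C'$ depends only on $M'$, $\lambda$ and $\rho$.

By (T1), the bound applies to $H(\theta)=(\pm\mathbb G^*+\mathbb G/c)g_\theta$. Take $t=\epsilon_n$ and $f_0=\pi_{\theta_0}$. Outside the event in (S.8), only $\theta$ with $d_\theta\le x\epsilon_n^{2\gamma}$ contribute to $D_\pm$. Hence $D_\pm=O_P(\epsilon_n^{2\rho\gamma})$. By Markov's inequality, their conditional quantiles at fixed levels have the same order.

The upper bound in (S.7) holds for any class with a maximizer. It gives $\hat{\mathcal A}_n^*\le(D_++D_-)/2$ and $J_+^*-\mathbb G^*\pi_\theta\le D_++|\mathbb G^*g_\theta|$. Therefore

$$\hat q(\theta)+(\kappa-1)\hat a\le\frac2\alpha E^*|\mathbb G^*g_\theta|+\Lambda_n,$$

where $\Lambda_n=O_P(\epsilon_n^{2\rho\gamma})$ does not depend on $\theta$. Since $\phi(P_n)\ge P_n\pi_{\theta_0}$, every $\theta\in\hat\Theta$ satisfies

$$\lambda\sqrt n\,d_\theta^2\le|\mathbb Gg_\theta|+\frac2\alpha E^*|\mathbb G^*g_\theta|+\Lambda_n+\frac K{\sqrt n}.$$

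Apply (S.8) with $t=n^{-1/2}$ to the sum of the first two terms on the right. With probability at least $1-C'x^{\rho-2}$, every $\theta\in\hat\Theta$ satisfies

$$d_\theta\le xn^{-\gamma}\qquad\text{or}\qquad\lambda d_\theta^2\le2\Lambda_n/\sqrt n+2K/n .$$

Since $\epsilon_n^{2\rho\gamma}/\sqrt n=c^{2\rho\gamma}n^{-2\gamma}$, the stated rate follows. ∎
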